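# A short proof of the perfect equilibrium theorem for the Rescorla–Wagner model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Danks (2003) proved that an equilibrium of the Rescorla–Wagner model consists of scaled conditional contrasts, "to the extent possible", exactly when it has zero prediction error on every cue pattern. The theorem assumes binary cues and outcome, a constant background cue, random presentation, and the same positive learning rate on trials with and without the outcome. This paper proves it, under the same assumptions, in a few lines and without lemmas or case analysis. One clause of the original construction turns out to contain the conclusion, and the proof shows that this clause can be omitted. The argument also covers unequal learning rates, provided that the outcome probabilities are suitably transformed.

*Keywords:* Rescorla–Wagner model; Conditional contrast; Causal learning

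## 1. Introduction

Rescorla and Wagner (1972) proposed that a learner adjusts the strengths of the cues present on a trial in proportion to the error in their joint prediction. The conditional ΔP theory instead predicts that a learner rates a cue by the difference it makes to the probability of the outcome when the other cues are held fixed (see, e.g., Spellman, 1996). To test the Rescorla–Wagner model (the R–W model, for short) against this theory, we need to know when their long-run predictions coincide.

One line of research has approached the question through particular designs. Chapman and Robbins (1990) treated a single variable cue, and Cheng (1997) treated larger classes, including nested designs. A second line connects the model with statistical estimation. Its relation to the Widrow–Hoff rule and to least squares is well established (Sutton & Barto, 1981; Evert & Arppe, 2015), and Yuille (2004) related the fixed points of generalized R–W rules to maximum likelihood estimates of causal parameters.

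The answer for arbitrary designs is due to Danks (2003). Given a constant background cue and equal learning rates for the presence and absence of the outcome, an equilibrium consists of conditional contrasts, to the extent possible, if and only if it is *perfect*. His proof is the only one I know. It constructs a graph on the cue patterns and establishes two nested lemmas. The inner lemma shows, in three cases, that adjacent patterns have the same error, and the outer lemma uses this in an argument by contradiction.

In this paper, I give a direct proof. It also removes a weakness of the original formulation, in which one of the requirements for consisting of contrasts already amounts to perfection. That requirement can be dropped: at an equilibrium the errors average to zero, and agreement with the contrasts on a connected graph prevents them from having mixed signs.

The graph, and the observation that error is preserved along its edges, are Danks's. Here the observation comes from a single identity. The fact that errors average to zero is familiar from regression with an intercept. My contribution is to use that fact, which Danks's proof does not, and to dispense with the rest of the apparatus. No earlier result is assumed.

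## 2. The Rescorla–Wagner model

Let $C_0,\ldots,C_n$ be binary cues and $O$ a binary outcome. The background cue $C_0$ is present on every trial. I identify a *pattern* $p$ with the set of indices of the cues present, so that $0\in p$ always. Trials are drawn independently from a fixed distribution $P$, and the *design* $D$ is the set of patterns with $P(p)>0$.

For a vector $\mathbf V=\langle V_0,\ldots,V_n\rangle$ of associative strengths, write $V(p)=\sum_{j\in p}V_j$. On a trial with pattern $p$, absent cues keep their strengths, and for each $i\in p$,

$$
\Delta V_i=\begin{cases}\alpha_i\beta_1\,(\lambda-V(p)) & \text{if } O \text{ occurs},\\ \alpha_i\beta_2\,(0-V(p)) & \text{otherwise}.\end{cases}\tag{1}
$$

The saliences $\alpha_i$ and the rates $\beta_1,\beta_2$ are positive, and $\lambda$ is arbitrary. Except in Section 4, I take $\beta_1=\beta_2=\beta$, as Danks's theorem does.

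Define the *target* and the *error* of a pattern by

$$
f(p)=\lambda P(O\mid p),\qquad e(p)=f(p)-V(p).
$$

Averaging Eq. (1), first over the outcome and then over the patterns, gives

$$
E(\Delta V_i)=\alpha_i\beta\sum_{p\in D:\ i\in p}P(p)\,e(p).\tag{2}
$$

The vector $\mathbf V$ is an *equilibrium* if this quantity vanishes for every $i$. Since every pattern contains the background, the case $i=0$ shows that any equilibrium satisfies

$$
\sum_{p\in D}P(p)\,e(p)=0.\tag{3}
$$

## 3. Perfect equilibria and conditional contrasts

Following Danks, call $\mathbf V$ a *perfect equilibrium* if $e(p)=0$ for all $p\in D$. By Eq. (2), such a vector is indeed an equilibrium.

Say that $\mathbf V$ *matches* a pair of patterns $p,q\in D$ if $V(p)-V(q)=f(p)-f(q)$. Rearranging, we have

$$
\mathbf V\text{ matches }p,q\quad\Longleftrightarrow\quad e(p)=e(q).\tag{4}
$$

If $p$ is obtained from $q$ by adding the single cue $C_i$, then $P(O\mid p)-P(O\mid q)$ is a *conditional contrast* for $C_i$, and I call the pair a *contrast edge*. For such a pair $V(p)-V(q)=V_i$, so matching it means that $V_i$ is $\lambda$ times the contrast.

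The contrast edges divide $D$ into connected components. For every two components, choose one pattern from each so that their symmetric difference is as small as possible, breaking ties arbitrarily. Call each chosen pair a *link*.

Danks's appendix gives the phrase "to the extent possible" its meaning through the weights of a "valid, connected cue pattern graph". His construction places three requirements on those weights.¹ Accordingly, $\mathbf V$ *consists of $\lambda$-scaled conditional contrasts to the extent possible* when:

- **(a)** $\mathbf V$ matches every contrast edge.
- **(b)** The contrast edges, together with the links that $\mathbf V$ matches, form a connected graph on $D$.
- **(c)** For each cue $C_j$ that has no conditional contrast, $V(p)=f(p)$ for all $p\in D$ containing $j$.

We can now state the result, which is proved in the appendix.

**Theorem.** *In the setting of Section 2, with a constant background cue and $\beta_1=\beta_2$, the following are equivalent for any design and any strength vector $\mathbf V$:*

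- *(i) $\mathbf V$ is a perfect equilibrium.*
- *(ii) $\mathbf V$ consists of $\lambda$-scaled conditional contrasts to the extent possible; that is, it satisfies (a), (b) and (c).*
- *(iii) $\mathbf V$ is an equilibrium that satisfies (a) and (b).*

Applied to equilibria, the equivalence of (i) and (ii) is Danks's theorem. Since $\mathbf V$ is arbitrary, it also gives his Lemma A.1: a perfect equilibrium exists exactly when a valid, connected cue pattern graph does, and the weights of that graph supply one.

Condition (iii) is a strengthening. Requirement (c), applied to the background cue, is simply the definition of perfection. Condition (iii) omits it, and asks of an equilibrium only that it reproduce certain *differences* between outcome probabilities. When the contrast edges already connect $D$, as they do if all combinations of cues occur, (b) is automatic. In such a design, an equilibrium is perfect exactly when every defined contrast, scaled by $\lambda$, equals the strength of its cue.

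For an illustration, take the experiment of Spellman (1996) that Danks discusses, with $\lambda=1$. The patterns $\{0\},\{0,1\},\{0,2\},\{0,1,2\}$ have outcome probabilities $0,\,2/3,\,1/3,\,1$. Requirement (a) gives $V_1=2/3$ and $V_2=1/3$, so all four errors equal $-V_0$. At an equilibrium, Eq. (3) forces them to be zero.

In general, (b) cannot also be omitted from (iii), even if every variable cue has a contrast. Let $\lambda=1$ and $\mathbf V=\langle 0.5,0,0,0,0,0,0\rangle$, and suppose that the following ten patterns are equally likely:

| Patterns | $P(O\mid p)$ | $e(p)$ |
|---|---|---|
| $\{0\}$, and $\{0,i\}$ for $1\le i\le 6$ | $0.55$ | $0.05$ |
| $\{0,1,2,3\}$ and $\{0,4,5,6\}$ | $0.20$ | $-0.30$ |
| $\{0,1,2,3,4,5,6\}$ | $0.75$ | $0.25$ |

The errors of all ten patterns sum to $0.35-0.60+0.25=0$. Those of the patterns containing any given variable cue sum to $0.05-0.30+0.25=0$. Hence $\mathbf V$ is an equilibrium, by Eq. (2). Each variable cue has exactly one conditional contrast, namely $0$, and this equals its strength. Yet $\mathbf V$ is not perfect. The theorem would therefore be false if "to the extent possible" meant only "wherever a contrast is defined".

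## 4. Generalization to unequal learning rates

Now allow $\beta_1\ne\beta_2$, and put

$$
b(p)=\beta_1P(O\mid p)+\beta_2\bigl(1-P(O\mid p)\bigr),\qquad f^*(p)=\frac{\lambda\beta_1P(O\mid p)}{b(p)}.
$$

The quantity $f^*$ is the usual R–W asymptote under partial reinforcement (Rescorla & Wagner, 1972). Averaging Eq. (1) as before gives

$$
E(\Delta V_i)=\alpha_i\sum_{p\in D:\ i\in p}P(p)\,b(p)\,\bigl(f^*(p)-V(p)\bigr).\tag{5}
$$

Setting these expressions to zero yields the general equilibrium equations of Danks (2003, Eq. (24)).

Eq. (5) has the form of Eq. (2), with target $f^*$ and with weights $P(p)b(p)$ in place of $\beta P(p)$. The proof uses nothing about the weights except that they are positive. So the theorem holds for all positive $\beta_1,\beta_2$ once $f$ is replaced by $f^*$ in every definition. The contrasts are then differences of $f^*$, which need not be the contrasts of the conditional ΔP theory.

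## 5. Conclusion

Under the assumptions of Section 2, the correspondence between perfect equilibria and conditional contrasts has a simple source. Matching the differences along a connected graph equalizes the errors, and learning about the background makes their mean zero. I have left two questions unaddressed:

1. The example in Section 3 uses six variable cues. What is the fewest for which an imperfect equilibrium can satisfy (a) while every variable cue has a contrast?
2. Eq. (3) was derived for random presentation. Aguirre (2026) has determined limiting associative values under periodic discrimination training. How do those values relate to conditional contrasts?

## Appendix

**Theorem.** *In the setting of Section 2, with a constant background cue and $\beta_1=\beta_2$, the following are equivalent: (i) $\mathbf V$ is a perfect equilibrium; (ii) $\mathbf V$ satisfies (a), (b) and (c); (iii) $\mathbf V$ is an equilibrium that satisfies (a) and (b).*

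**Proof.** (i) ⇒ (ii) and (iii). All errors are zero, so (c) holds, and $\mathbf V$ is an equilibrium by Eq. (2). By Eq. (4), $\mathbf V$ matches every pair of patterns. This gives (a), and also (b), since every two components have a link.

(iii) ⇒ (i). Every edge of the graph in (b) is matched, so by Eq. (4) none joins a pattern with $e>0$ to a pattern with $e\le 0$. As the graph is connected, the errors are either all positive or all nonpositive. By Eq. (3), their average with the positive weights $P(p)$ is zero. Hence they are all zero.

(ii) ⇒ (i).² The background is never absent, so it has no conditional contrast. Requirement (c) with $j=0$ then gives $e(p)=0$ for every $p\in D$. □

## Notes

¹ In Danks's notation, (a) is the assignment $W_i=A_{i,r}$ together with the demand that the $A_{i,r}$ agree. Requirement (c) is his rule for the remaining weights, and (b) is his rule for joining maximally connected subsets, together with the demand that the result be connected. Where the construction leaves a range of values, I take the weights to be any one vector that satisfies the requirements simultaneously, as his proof does. His appendix is written with $\lambda=1$; I have restored the scale factor that appears in his main text.

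² This observation is also the last step of Danks's proof, though it needs none of the steps that precede it there. If $\mathbf V$ is assumed to be an equilibrium, as in his statement of the theorem, then (ii) implies (iii) trivially and this paragraph can be skipped.
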